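# Worst Case Backlog of Backpressure Routing in Energy Constrained Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Neely's multi-hop energy constrained control algorithm admits data only below a backlog threshold $Q$, and relays data only across a backlog difference larger than a bias $\gamma$. With a large bias, no queue exceeds $Q+A_{max}$, where $A_{max}$ bounds the arrivals in one slot. We study how much of this guarantee survives when the bias is reduced. With $N$ queues per commodity and link rates at most $r$, ordinary backpressure ($\gamma=0$) never exceeds $Q+A_{max}+2r(N-1)$. If $Q>4r$ and rates can take any value in $[0,r]$, this is the true worst case, to within $A_{max}$, at every queue of every connected topology of two-way links. If each node uses at most one incoming and one outgoing link at a time, the same holds for all $\gamma<2r/3$ with $2r-\gamma$ in place of $2r$. The smallest bias that gives a bound independent of $N$ in all networks is exactly the maximum rate into a node. Finally, linear growth occurs most of the time in a long tandem with i.i.d. three-state channels and a sufficiently slow exit link.**

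***Index Terms*— Backpressure, Finite Buffers, Virtual Power Queues, Worst Case Analysis, Multi-Hop Networks**

## I. Introduction

Wireless devices have finite memories and finite energy reserves, so guarantees that hold on every timeslot are especially useful. The multi-hop Energy Constrained Control Algorithm (ECCA) of Neely [1] offers two of them. No queue ever holds more than $Q+A_{max}$, where $Q$ is the admission threshold. As a consequence, the energy that a node spends over any interval exceeds its budget by at most a constant. Neither bound grows with the number of nodes.

These guarantees rely on a change to the backpressure rule of [2]. Data is passed to a relay only if the sender's backlog exceeds the relay's by more than $\gamma=\mu^{in}_{max}+A_{max}$, the most that a node can take in during one slot. The bias has a price. It enlarges the throughput gap bound in Theorem 5 of [1], and it blocks transmissions that ordinary backpressure would make. It is natural to ask whether a smaller bias, or none at all, would do.

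One might expect little harm from removing it. Backpressure sends data from longer queues to shorter ones, so a receiver can end a slot only slightly above where its sender began. We show that these small overshoots can be stored and reused. They add up to $2r$ for every additional queue, where $r$ is the peak link rate. When rates vary freely over $[0,r]$, the total is the same for a line, a star, a tree, and a complete graph, and it can be built up at any queue, including the source.

Previous work on deterministic backlog bounds obtains them by modifying backpressure. The bias of [1] is reused for energy harvesting networks in [3], and related thresholds appear earlier in load balancing [7]. Other designs block nearly full receivers [4], rescale the link weights [5], or add proximal terms [6]. For the unmodified rule, the tandem analyses in [8], [9] concern the growth of backlog with the number of hops remaining to the destination. Sample path results for max-weight type policies include stability under adversarial inputs [10], tracking of fluid solutions up to a network dependent constant [11], and tradeoffs between regret and backlog [12]. To our knowledge, none of this work determines how far backpressure can exceed an admission threshold.

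Our upper bound controls the total backlog of every set of queues, a method used for load balancing in [13]. The closest mathematical precedents are the spreading game of [14] and the permutohedron non-escaping lemma for interval chip-firing in [15]. Our calculation for a single transmission is a real-valued version of that lemma, and we extend it to simultaneous transmissions and admission control. The largest level that a node can reach by pairwise averaging, without overshoot, is studied in [16]. The main new ingredient here is the matching construction for arbitrary topologies.

The next section gives a small example. Section III proves the upper bounds, and Section IV proves the lower bounds. Section V identifies the smallest safe bias, and Section VI treats random channels.

## II. A Simple Example

Consider three queues in a line, joined by two-way links. Queue 1 is the source. It admits one packet per slot when its backlog is at most $Q$. A usable link carries 1, 2, or 3 packets in a slot, depending on its channel. Let $\gamma=0$, and suppose the destination is temporarily out of reach. The table lists backlogs minus $Q$.

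| Event | Queue 1 | Queue 2 | Queue 3 |
|---|---|---|---|
| Start | 1 | 0 | 0 |
| $1\to2$ at rate 3 | −2 | 3 | 0 |
| $2\to3$ at rate 1 | −2 | 2 | 1 |
| $2\to3$ at rate 3 | −2 | −1 | 4 |
| Three admissions | 1 | −1 | 4 |
| $1\to2$ at rate 1, then one admission | 1 | 0 | 4 |
| $1\to2$ at rate 3 | −2 | 3 | 4 |
| $3\to2$ at rate 3 | −2 | 6 | 1 |

Every transmission goes from a strictly longer queue to a shorter one. Queue 2 is one hop from a source that never exceeds $Q+1$, so one might guess that it cannot pass $Q+4$. It reaches $Q+6$ because queue 3 stores an earlier overshoot and later returns it. Distance from the source therefore does not control the backlog.

## III. Upper Bounds for General Networks

### A. The Algorithm

The network has $N+1$ nodes. Commodity $c$ consists of the data destined for node $c$. It is stored in $N$ queues $U_n^c(t)$, $n\ne c$, and we set $U_c^c(t)=0$. All queues start empty.

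There is at most one link for each ordered pair of nodes. The rate $\mu_l(\vec P,\vec S)$ of link $l$ depends on the power vector $\vec P\in\Pi$ and the channel state $\vec S$. Each link rate is at most $r$, and the total rate into a node is at most $\mu^{in}_{max}$. At most $A_{max}>0$ units arrive to a node from outside in one slot. Node $n$ has average power budget $P_{av}^n>0$ and spends at most $P_{peak}$ per slot.

We consider the multi-hop ECCA of [1] with control parameter $V$, weights $\theta_n^c$, and an arbitrary bias $\gamma\ge0$.

1) *Admission Control:* Accept the new commodity $c$ data at node $n$ if and only if $U_n^c(t)\le V\theta_n^c/2$.

2) *Power Allocation:* Give each link $l=(a,b)$ the weight
$$W_l(t)=\max_c\ \max\left[U_a^c(t)-U_b^c(t)-\gamma 1_{\{b\neq c\}},\,0\right].$$
Choose $\vec P\in\Pi$ to maximize $\sum_{l=(a,b)}[W_l(t)\mu_l(\vec P,\vec S(t))-X_a(t)P_l]$. We break ties in favor of least total power.

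3) *Routing:* If $W_l(t)>0$, use link $l$ for a maximizing commodity. A node sends only data that it held at the start of the slot, and any idle fill is discarded.

4) *Virtual Power Queues:* Set $X_n(t+1)=\max[X_n(t)-P_{av}^n,0]+P^n(t)$, where $P^n(t)$ is the power spent by node $n$ and $X_n(0)=0$.

Define $Q\triangleq\max_{n,c}V\theta_n^c/2$. We call the network *single-port* if, on every slot, each node sends on at most one link and receives on at most one link.

### B. Backlog and Excess Energy

*Theorem 1:* The following bounds hold for all arrival and channel sequences, all queues, and all $t$.

(a) For every $\gamma\ge0$,
$$U_n^c(t)\le Q+A_{max}+2r(N-1).$$

(b) If the network is single-port and $\gamma\le r$, then
$$U_n^c(t)\le Q+A_{max}+(2r-\gamma)(N-1).$$

(c) If $\gamma\ge\mu^{in}_{max}$, then $U_n^c(t)\le Q+A_{max}+\mu^{in}_{max}$.

Part (a) involves only the rate of a single link, even if all links can be active together.

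*Corollary 1:* Suppose that $\mu_l\le\beta P_l$ for all links, and that switching a link off is always feasible and does not reduce other rates. Let $U^{max}$ be any applicable bound from Theorem 1. Then in any $T$ consecutive slots, node $n$ spends at most $TP_{av}^n+\beta U^{max}+P_{peak}$.

*Proof:* We follow the argument of [1]. All weights are at most $U^{max}$. If $X_n(t)>\beta U^{max}$, switching off a powered link of node $n$ strictly improves the objective, so the node spends nothing. Hence $X_n(t)\le\beta U^{max}+P_{peak}$ for all $t$. Now sum $P^n(t)\le P^n_{av}+X_n(t+1)-X_n(t)$ over the interval. □

### C. Performance Analysis

Fix a commodity and a slot. Let $x_1,\dots,x_N$ be the backlogs, and let $f_{ab}$ be the amount actually moved from queue $a$ to queue $b$. Then $f_{ab}\le r$, and $f_{ab}>0$ only if $x_a-x_b>\gamma$. For a set $\Omega$ of queues, write
$$x(\Omega)=\sum_{a\in\Omega}x_a,\qquad f(\Omega)=\sum_{a\notin\Omega,\ b\in\Omega}f_{ab}.$$
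Let $s=2r$ for part (a) and $s=2r-\gamma$ for part (b). Define
$$g(k)=\sum_{j=1}^k\left[Q+A_{max}+s(N-j)\right].$$
We show that the following condition is preserved from slot to slot:
$$x(\Omega)\le g(|\Omega|)\quad\text{for all }\Omega. \tag{1}$$

*Lemma 1:* Under the assumptions of part (a) or part (b), condition (1) implies $x(\Omega)+f(\Omega)\le g(|\Omega|)$ for all $\Omega$.

*Proof:* The case of part (a) is proved in Appendix A. For part (b), first consider a single transfer from $a$ to $b$. It increases $x(\Gamma)$ only for sets $\Gamma$ that contain $b$ but not $a$. For such a set, of size $k$,
$$2x(\Gamma)+x_a-x_b=x(\Gamma\cup\{a\})+x(\Gamma\setminus\{b\})\le g(k+1)+g(k-1)=2g(k)-s.$$
Thus $x(\Gamma)\le g(k)-(s+\gamma)/2=g(k)-r$, and the transfer preserves (1).

In a single-port network, the transfers entering $\Omega$ involve disjoint pairs of queues. We may therefore apply this argument to them one at a time. □

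*Proof of Theorem 1:* Condition (1) holds at time 0. Suppose it holds on the current slot, and let $x'$ be the next backlog vector. Take a set $\Omega$ of size $k$. Let $Z$ consist of its members that admit new data, and let $\Omega_0=\Omega\setminus Z$.

Each member of $Z$ holds at most $Q$, admits at most $A_{max}$, and receives at most $(N-k)r$ from outside $\Omega$. Lemma 1 and $r\le s$ give
$$\begin{aligned}x'(\Omega)&\le x(\Omega_0)+f(\Omega_0)+|Z|\,[Q+A_{max}+(N-k)r]\\&\le g(k-|Z|)+|Z|\,[Q+A_{max}+(N-k)s]\ \le\ g(k).\end{aligned}$$
So (1) holds for all time. Taking $k=1$ proves (a) and (b).

For (c), suppose all backlogs are at most $M=Q+A_{max}+\mu^{in}_{max}$. A queue with $x_b\le Q$ ends the slot with at most $M$. A queue with $x_b>Q$ admits nothing. It can grow only by receiving from some queue $a$, and then $x_b'\le x_b+\mu^{in}_{max}<x_a\le M$. □

## IV. Lower Bounds for Every Topology

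### A. The Worst Case Backlog

Throughout this section we assume the following.

- There is one session. Its source is queue 1, with admission threshold $Q>4r$ and arrivals that can take any value in $[0,A_{max}]$.
- The two-way links among the $N$ queues form a connected graph $G$.
- Power is ON/OFF at 1 Watt. The set $\Pi$ contains the zero vector and every vector that activates one link, and is otherwise arbitrary.
- Link $l$ has rate $S_lP_l$, and the channel values $S_l$ can be chosen freely in $[0,r]$.

We say there is a *direct link* if the source has a link to the destination. Let $Q'=Q+A_{max}$ if there is one, and $Q'=Q$ otherwise. Let $H_v$ be the supremum of the backlog of queue $v$ over all inputs and all times.

*Theorem 2:* Under these assumptions, the following hold for every queue $v$.

(a) If $\gamma<2r/3$, then
$$H_v\ge Q'+(2r-\gamma)(N-1).$$

(b) If $\gamma<r$, there is a direct link, and $G$ has a simple path of $d$ hops from the source to $v$, then
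$$H_v\ge Q'+(r-\gamma)(N-1)+rd.$$

(c) If $\gamma<r$, there is a direct link, and $G$ has a simple path of $\ell$ nodes starting at the source, then
$$H_v\ge Q'+(2r-\gamma)(N-1)-\frac{16r^2}{r-\gamma}\cdot\frac N\ell.$$

Theorems 1 and 2(a) agree to within $A_{max}$ when $\gamma=0$, and also when the network is single-port and $\gamma<2r/3$. In both cases, if there is a direct link, then
$$H_v=Q+A_{max}+(2r-\gamma)(N-1). \tag{2}$$

Parts (b) and (c) cover the remaining biases below $r$. Consider single-port networks with a direct link. By (b), formula (2) holds for all $\gamma<r$ at the far end of a line that starts at the source. In graphs of bounded degree, $\ell$ can be taken to grow with $N$. For these graphs, with the other parameters fixed, Theorems 1 and 2(c) give
$$\lim_{N\to\infty}\frac{H_v}{N}=\begin{cases}2r-\gamma&\text{if }\gamma<r,\\0&\text{if }\gamma\ge r.\end{cases}$$
Thus a bias just below $r$ removes only about half of the overshoot.

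*Corollary 2:* Suppose there is a direct link and $P_{av}^1<1$. For every positive $h<H_1$, some input makes the source exceed its energy budget over an interval by at least $(1-P^1_{av})\,rh/(1+r^2)$.

*Proof:* Bring the source to a backlog $h'\ge h$. Stop arrivals and set all channels to zero until the virtual queues are empty. Then give only the direct link a positive channel value, equal to $r$. After $j$ transmissions the backlog is at least $h'-jr$, and $X_1\le j$. The source therefore transmits again whenever $r(h'-jr)>j$. It does so on at least $rh/(1+r^2)$ consecutive slots. □

For fixed $r$, $\gamma<r$, and $P_{av}^1<1$, the worst case excess energy in this setting is thus of order $Q+N$, as in Corollary 1.

Each input constructed below is finite. It has positive probability under an i.i.d. law on finitely many arrival values and channel states, so the lower bounds also limit deterministic guarantees in the stochastic model of [1]. The inputs may be very long, and we do not bound their length.

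### B. Reversible Exchanges

Slots with zero channel values and no arrivals empty the virtual queues without moving data. By inserting such slots, the input can force any of the following operations.

- Move any amount up to $\min[r,x_a]$ from $a$ to a neighbor $b$, if $x_a-x_b>\gamma$.
- Add any amount up to $A_{max}$ to the source, if $x_1\le Q$.
- Remove any amount up to $\min[r,x_1]$ from the source, if there is a direct link.

Assume $\gamma<r$, and define
$$s=2r-\gamma,\qquad \mathcal W=(-s,-\gamma)\cup(\gamma,s).$$
An *exchange* on an edge $\{a,b\}$ of $G$ keeps $x_a+x_b$ fixed and changes $x_a-x_b$ from one value in $\mathcal W$ to another.

*Lemma 2:* The input can force any exchange between two non-negative backlog vectors.

*Proof:* Let $w$ and $w'$ be the initial and final differences. By symmetry, assume $w>\gamma$.

Suppose $w'<0$. Since $\gamma-w'<\gamma+s=2r$, there is $w''\in(\gamma,w]$ with $w''-w'\le2r$. Move $(w-w'')/2$ from $a$ to $b$, and then move $(w''-w')/2$. Both amounts are at most $r$, and both transfers start from a difference above $\gamma$.

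If $w'>0$, use this procedure to reach $-w'$, and then use it in the opposite direction to reach $w'$. The absolute difference never exceeds $\max[|w|,|w'|]$, so both backlogs remain non-negative. □

Number the queues so that each $k\ge2$ has a neighbor $u(k)<k$. It is convenient to describe backlog vectors by their running means:
$$m_k=\frac{x_1+\dots+x_k}{k},\qquad \xi_k=m_k-m_{k-1}=\frac{x_k-m_{k-1}}{k}\quad(k\ge2).$$
For $a\le n$ we have
$$x_a-m_n=(a-1)\xi_a-\sum_{j=a+1}^n\xi_j, \tag{3}$$
where the first term is absent if $a=1$.

Given nonempty open sets $J_2,\dots,J_N$ of real numbers, define
$$\mathcal K_n=\{x\in\mathbb R^n:\ \xi_k\in J_k\text{ for }2\le k\le n\}.$$
This set is open, and it is unchanged by adding a constant to all coordinates. The variables $m_n,\xi_2,\dots,\xi_n$ can be chosen independently. By (3), the range of $x_a-m_n$ over $\mathcal K_n$ is the following sum of sets:
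$$Y_{a,n}=(a-1)J_a-\sum_{j=a+1}^nJ_j,\qquad Y_{1,1}=\{0\}.$$
Let $\rho_n=\sum_{j=2}^n\sup J_j$, so that $\inf Y_{1,n}=-\rho_n$.

*Definition 1:* The sets $J_k$ are *admissible* if $J_k$ is an interval for every $k\ge3$, and
$$kJ_k\subseteq Y_{u(k),k-1}+\mathcal W\quad\text{for }2\le k\le N, \tag{4}$$
$$\inf Y_{a,n}\ge-\rho_n\quad\text{for }1\le a\le n\le N. \tag{5}$$

Condition (4) says that the earlier queues can always be arranged so that queue $k$ can exchange with its neighbor. Condition (5) ensures that every point of $\mathcal K_n$ with mean at least $\rho_n$ is non-negative. The absolute values of the coefficients in (3) sum to $n-1$, so (4) and induction also give $J_k\subseteq(-s/2,s/2)$.

*Lemma 3:* For admissible sets, any two points of $\mathcal K_n$ with the same mean are joined by a finite sequence of exchanges that stays in $\mathcal K_n$.

*Proof:* There is nothing to prove for $n=1$. For $n=2$, one exchange suffices, because $x_2-x_1\in2J_2\subseteq\mathcal W$.

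Let $n\ge3$ and fix $m_n$. For $\xi\in J_n$, let $\mathcal F_\xi$ consist of the points of $\mathcal K_n$ with this mean and with $\xi_n=\xi$. Both $x_n$ and $m_{n-1}$ are constant on $\mathcal F_\xi$. By induction, all points of $\mathcal F_\xi$ are joined to one another.

By (4), we can write $n\xi=y+w$ with $y\in Y_{u(n),n-1}$ and $w\in\mathcal W$. Choose a point of $\mathcal F_\xi$ with $x_{u(n)}-m_{n-1}=y$. At this point $x_n-x_{u(n)}=w$.

Since $\mathcal W$ and $\mathcal K_n$ are open, shifting any sufficiently small amount between these two queues, in either direction, is an exchange within $\mathcal K_n$. Adding $\delta$ to $x_n$ in this way adds $\delta/(n-1)$ to $\xi_n$. Hence $\mathcal F_\xi$ is joined to $\mathcal F_{\xi'}$ for all $\xi'$ near $\xi$.

Exchanges are reversible, so being joined defines an equivalence relation on $J_n$. Its classes are open and $J_n$ is an interval. There is therefore only one class. □

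### C. Filling the Network

Lemma 3 lets us push the source far below the mean, where it admits more data. Afterward, we can push any chosen queue far above the mean.

*Lemma 4:* Let the sets $J_k$ be admissible. Suppose that there is a direct link, or that equality holds in (4) for every $k$. Then
$$H_v\ge Q'+\rho_N+\sup Y_{v,N}.$$

*Proof:* *Step 1: Changing the mean.* Suppose the first $n$ backlogs form a point of $\mathcal K_n$ with mean $m\ge\rho_n$. By Lemmas 2 and 3, they can be rearranged into any other point of $\mathcal K_n$ with that mean.

We claim that the mean can be raised to any $m'<Q'+\rho_n$. Choose $p\in\mathcal K_n$ with mean zero and $m'+p_1<Q'$. Choose a positive $\delta_0\le\min[A_{max},r]$ such that $m'+p_1+\delta_0\le Q'$, and such that changing $p_1$ by at most $\delta_0$ keeps $p$ in $\mathcal K_n$.

Rearrange the backlogs into $p$ plus a constant, and raise the source by at most $\delta_0$. If the source is at most $Q$, this is an ordinary admission. Otherwise there is a direct link, and we first drain the source to $Q$ and then admit the required amount. Finitely many repetitions reach the mean $m'$.

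If there is a direct link, the same procedure with removals lowers the mean to any value at least $\rho_n$.

*Step 2: Adding a queue.* We show by induction that the first $n$ queues can be brought into $\mathcal K_n$ with mean $m=\rho_n+2r$ while the others remain empty. For $n=1$ this follows from Step 1.

Assume it holds for $n$, and let $u=u(n+1)$. Choose $\xi\in J_{n+1}$ and write $(n+1)\xi=y+w$ as in (4). If there is no direct link, equality in (4) lets us make this choice with $w<-\gamma$. We will fill queue $n+1$ to the level
$$h=m+y+w\ge2r-s\ge0.$$

Let $\tilde m=m$ if $w<0$, and $\tilde m=m+2r$ otherwise. Since $Q>4r$, Step 1 lets us reach a point of $\mathcal K_n$ with mean $\tilde m$ and $x_u=\tilde m+y$. At this point $x_u-h$ equals $-w$ in the first case and $2r-w$ in the second. In both cases it exceeds $\gamma$.

Move a small amount from $u$ to queue $n+1$, small enough that the first $n$ backlogs stay in $\mathcal K_n$ with mean at least $\rho_n$. Restore them to the same point using Step 1. Repeat until $x_{n+1}=h$. If $\tilde m>m$, then lower their mean to $m$ using the direct link.

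The first $n+1$ backlogs now lie in $\mathcal K_{n+1}$ and have mean $m+\xi$. Since $\sup J_{n+1}-s\le\xi\le\sup J_{n+1}$, this mean lies in $[\rho_{n+1},\rho_{n+1}+2r]$. Step 1 raises it to $\rho_{n+1}+2r$.

*Step 3: Loading queue $v$.* With $n=N$, raise the mean arbitrarily close to $Q'+\rho_N$. Then rearrange so that $x_v-m_N$ is arbitrarily close to $\sup Y_{v,N}$. □

### D. Proof of Theorem 2

We use the following fact: if $Y$ is an open interval of length greater than $2\gamma$, then
$$Y+\mathcal W=Y+(-s,s). \tag{6}$$

*Part (a).* The assumption $\gamma<2r/3$ is equivalent to $\gamma<s/2$. Take
$$J_2=\tfrac12\mathcal W,\qquad J_k=(-s/2,s/2)\quad(k\ge3).$$
Then $Y_{a,2}=\frac12\mathcal W$. For $n\ge3$, every $Y_{a,n}$ is the open interval centered at zero with radius $(n-1)s/2$. Thus $\rho_n=(n-1)s/2$, and (5) holds.

Equality holds in (4) for $k=2$ by definition, and for $k\ge4$ by (6). For $k=3$, the set $\frac12\mathcal W+\mathcal W$ is the union of the intervals
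$$(\gamma-s/2,\ s-\gamma/2),\qquad(3\gamma/2,\ 3s/2)$$
and their reflections. Because $\gamma<s/2$, the first interval contains zero and overlaps the second. The union is therefore $(-3s/2,3s/2)=3J_3$. Lemma 4 gives $H_v\ge Q'+(N-1)s$.

*Part (b).* Extend the given path to a spanning tree rooted at the source. Number parents before children, and let $u(k)$ be the parent of $k$. Let $\tau_k$ be $r$ times the depth of $k$, and let $\sigma=r-\gamma$. Take
$$J_k=\xi_k(\tau)+(-\sigma/2,\sigma/2).$$
By (3), $Y_{a,n}$ has center $\tau_a-m_n(\tau)$ and radius $(n-1)\sigma/2$. Condition (5) follows from $\tau_a\ge\tau_1=0$.

Since $k\xi_k(\tau)=\tau_{u(k)}-m_{k-1}(\tau)+r$, we have
$$kJ_k=Y_{u(k),k-1}+(r-\sigma,r+\sigma).$$
The last interval is $(\gamma,s)\subseteq\mathcal W$, so (4) holds. Lemma 4 gives $H_v\ge Q'+(N-1)\sigma+\tau_v$.

Part (c) uses a third choice of sets, given in Appendix B. □

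## V. The Smallest Safe Bias

Theorem 1(c) lowers the bias of [1] from $\mu^{in}_{max}+A_{max}$ to $\mu^{in}_{max}$, at an additive buffer cost independent of $N$. No further reduction is possible in general, even when the inflow to a node is spread over many slow links.

*Theorem 3:* Let $\Delta$ be a positive integer, let $\gamma<\Delta r\le Q$, and let $N$ be a multiple of $\Delta$. There is a single-commodity network with $N$ queues, link rates at most $r$, and $\mu^{in}_{max}=\Delta r$, whose worst case backlog is at least
$$Q+(N/\Delta-1)(\mu^{in}_{max}-\gamma).$$

*Proof:* Arrange the queues in layers $0,1,\dots,N/\Delta-1$, each of size $\Delta$. The queues in layer 0 are sources with threshold $Q$. Every queue has a link to the destination and to each queue in the next layer.

Power is ON/OFF with no interference constraint. A channel state gives arbitrary rates in $[0,r]$ to at most $\Delta$ links entering one node, and rate zero to the others. As before, we empty the virtual queues between operations.

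Fix $0<\epsilon<\Delta r-\gamma$, and let $h_j=Q+j(\Delta r-\gamma-\epsilon)$. We claim that any queue in layer $j$ can be set to any level in $[0,h_j]$ without changing other queues in layers $j$ and above. For layer 0, admissions and deliveries accomplish this.

Assume the claim for layer $j$, and take a queue $b$ in layer $j+1$. Empty $b$ into the destination. Then fill it to $h_j-\gamma-\epsilon$ from one queue in layer $j$, resetting that queue to $h_j$ before each transfer.

Next set all of layer $j$ to $h_j$, and give rate $r$ to all $\Delta$ links entering $b$. Each has positive weight, so $b$ rises to $h_{j+1}$. Deliveries then lower it to any desired level. This proves the claim, and we let $\epsilon\to0$. □

## VI. Random Channels

The preceding inputs were chosen with care. We now show that linear overshoot can also be typical.

Consider a one-way tandem of queues $1,\dots,N$, with $N\ge2$ and $\gamma=0$. One packet arrives to queue 1 on each slot, and the threshold is an integer $Q\ge3$. Each link $i\to i+1$ has a rate uniform on $\{1,2,3\}$, the three rates of the downlink example in [1]. The exit link from queue $N$ has rate 1 with probability $\epsilon>0$, and rate 0 otherwise. Rates are independent across links and slots.

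All links may be active together. Power is ON/OFF with $P_{peak}=P_{av}^n=1/2$. Then $X_n(t)P_l\le1/4$, so every link with positive weight and positive rate is used.

*Theorem 4:* In this tandem,
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}Pr\left[U_N(t)>Q+\frac N6\right]\ge1-N\epsilon-2(0.96)^N.$$

When $N$ is large and $N\epsilon$ is small, the last queue exceeds $Q+N/6$ most of the time, although the source never exceeds $Q+1$.

*Proof:* Call a backlog vector *calm* if $Q<x_1\le x_2\le\dots\le x_N$. Call it *low* if it is calm and $x_N\le Q+N/6$. We bound the time spent in vectors that are not calm, and then the time spent in low vectors. Let $F_i(t)$ be the number of packets that have left queue $i$ before slot $t$.

*Vectors that are not calm.* On such a slot, a packet is admitted or crosses an internal link. Each packet accounts for at most $N$ such events. By Theorem 1, the number admitted before time $T$ exceeds $F_N(T)$ by at most a constant. Since $\mathbb E\{F_N(T)\}\le\epsilon T$, the expected fraction of these slots is asymptotically at most $N\epsilon$.

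*One low vector.* Fix a low vector $x$ and an integer $k\ge0$. Suppose that at some time the backlog is $x$ and $F_N=k$. At that time, for every $i<N$,
$$F_i=k_i\triangleq k+\sum_{j>i}x_j.$$
Moreover, queue $i$ held at least 3 packets at its most recent transmission. Otherwise it held at most 2 and queue $i+1$ held at most 1, which would give $x_{i+1}\le3\le Q$.

Define $\phi(1)=1/3$, $\phi(2)=4/9$, and $\phi(d)=16/27$ for $d\ge3$. While $F_i(t)<k_i$, let $Z_i(t)=\phi(k_i-F_i(t))$. When $F_i$ first reaches or passes $k_i$, freeze $Z_i$. Its frozen value is 1 if $F_i$ lands exactly on $k_i$ and the sender held at least 3 packets, and 0 otherwise.

Each $Z_i$ is a supermartingale. A transmission from a queue with fewer than 3 packets cannot increase it. For any other transmission, the amount sent is uniform on $\{1,2,3\}$. At distances $1,2,3$ from $k_i$, the expected next values are
$$\tfrac13,\qquad\tfrac13\left(\tfrac13+1\right)=\tfrac49,\qquad\tfrac13\left(\tfrac49+\tfrac13+1\right)=\tfrac{16}{27}.$$
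At larger distances the next value is at most $16/27$.

Given the past, the variables $Z_i(t+1)$ depend on different links and are independent. Hence $\prod_{i<N}Z_i(t)$ is a non-negative supermartingale. It ever equals 1 with probability at most $(16/27)^{N-1}$. This bounds the probability of visiting $x$ with $F_N=k$.

*All low vectors.* Let $K=\lfloor N/6\rfloor$. The number of low vectors is at most
$$\binom{N+K}{K}\le(7/6)^N7^K.$$
Since $\frac76\cdot7^{1/6}\cdot\frac{16}{27}<0.96$, the probability of visiting some low vector with $F_N=k$ is at most $p\triangleq2(0.96)^N$.

A calm vector stays unchanged until the exit link has positive rate, and then $F_N$ increases. The expected number of low slots with $F_N=k$ is therefore at most $p/\epsilon$. For any $\eta>0$, the expected number of low slots before $T$ is at most
$$[(\epsilon+\eta)T+1]\,\frac p\epsilon+T\,Pr[F_N(T)>(\epsilon+\eta)T].$$
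The last probability tends to zero by the law of large numbers for the exit channel. Divide by $T$, let $T\to\infty$, and then let $\eta\to0$. Low slots occupy an asymptotic expected fraction at most $p$. □

## VII. Conclusions

Ordinary backpressure with threshold admission has deterministic bounds on backlog and excess energy, but these bounds must grow linearly with the number of nodes. With freely varying rates and $Q>4r$, its worst case backlog is the same, to within $A_{max}$, on all connected topologies of two-way links. A bound independent of network size requires, in general, a bias of at least $\mu^{in}_{max}$. The bias chosen in [1] is thus within $A_{max}$ of the smallest possible value.

We have not determined the exact worst case on every topology for $2r/3\le\gamma<r$, for positive biases in networks that are not single-port, or for a fixed finite set of rates.

## Appendix A — Simultaneous Transmissions

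Here we prove Lemma 1 with $s=2r$ and no restriction on the set of active links. Order the queues so that $x_1\ge\dots\ge x_N$, and let $k=|\Omega|$. Let $I$ be the number of pairs $a<b$ with $a\notin\Omega$ and $b\in\Omega$. Then $f(\Omega)\le rI$, so it suffices to show that $x(\Omega)\le g(k)-rI$.

Take the least concave majorant of the function $j\mapsto|\Omega\cap\{1,\dots,j\}|$ on $\{0,\dots,N\}$. Its linear pieces divide the queues into consecutive blocks $B_1,B_2,\dots$. Suppose $B_i$ has $q_i$ members in $\Omega$ and $p_i$ members outside it. The slopes $c_i=q_i/(p_i+q_i)$ are non-increasing.

Within $B_i$, the partial sums of $c_i-1_{\{a\in\Omega\}}$ are non-negative and end at zero. Since $x_a$ is non-increasing, summation by parts gives
$$x(\Omega\cap B_i)\le c_i\,x(B_i).$$

Let $\omega$ be uniform on $[0,1]$, and let $\Gamma$ be the union of the blocks with $c_i\ge\omega$. Then $\mathbb E\{x(\Gamma)\}\ge x(\Omega)$ and $\mathbb E\{|\Gamma|\}=k$. For $i\le j$, the indicators that $B_i$ and $B_j$ are included have covariance $c_j(1-c_i)$. Therefore
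$$\mathrm{Var}(|\Gamma|)=\sum_ip_iq_i+2\sum_{i<j}p_iq_j\ge I.$$
The function $g$ is quadratic with leading coefficient $-r$. Applying (1) to $\Gamma$ gives
$$x(\Omega)\le\mathbb E\{g(|\Gamma|)\}=g(k)-r\,\mathrm{Var}(|\Gamma|)\le g(k)-rI.\qquad\square$$

## Appendix B — Biases Close to the Link Rate

Here we prove Theorem 2(c). Number the given path first, so that $u(k)=k-1$ for $2\le k\le\ell$. Define
$$q=\left\lfloor\frac{2\gamma}{r-\gamma}\right\rfloor+1,\qquad D=2rq,\qquad\alpha=\frac D\ell.$$
Since $q\le2r/(r-\gamma)$, it suffices to prove $H_v\ge Q'+(N-1)s-4\alpha N$. If $\alpha>s/4$, this follows from part (b). Assume then that $\alpha\le s/4$, which implies $\ell\ge4q$.

Let
$$e_k=r\min\left[1,\frac{q(q+1)}{k(k-1)}\right],\qquad J_k=\begin{cases}(-s/2+e_k,\ s/2)&\text{if }2\le k\le\ell,\\(-s/2+\alpha,\ s/2-\alpha)&\text{if }k>\ell.\end{cases}$$
Each $J_k$ has length at least $r-\gamma$. For $k\ge q+2$, the interval $Y_{u(k),k-1}$ thus has length at least $q(r-\gamma)>2\gamma$, and (6) applies to it.

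A telescoping sum gives
$$(a-1)e_a+\sum_{j=a+1}^{\ell}e_j\le D\qquad(a\le\ell),$$
where the first term is absent for $a=1$. Now let $n\ge\ell$. If $a\le\ell$, each endpoint of $Y_{a,n}$ is within $D+(n-\ell)\alpha=n\alpha$ of the corresponding value $\pm(n-1)s/2$. If $a>\ell$, the distance is $(n-1)\alpha$. In both cases,
$$\inf Y_{a,n}\le-\frac{(n-1)s}{2}+n\alpha,\qquad\sup Y_{a,n}\ge\frac{(n-1)s}{2}-n\alpha. \tag{7}$$

We verify (4) in three ranges.

- For $k\le q+1$, we have $J_k=(\gamma/2,s/2)$ and $kJ_k=Y_{k-1,k-1}+(\gamma,s)$.
- For $q+2\le k\le\ell$, condition (4) follows from (6) and the identity $ke_k=(k-2)e_{k-1}$.
- For $k>\ell$, it follows from (6) and from (7) with $n=k-1$.

Condition (5) is equivalent to $(a-1)\inf J_a\ge-\rho_a$ for all $a\ge2$. For $a\le\ell$ this holds because $\rho_a=(a-1)s/2$. For $a>\ell$ it holds because $\rho_a\ge(a-1)(s/2-\alpha)$.

Finally, $\rho_N\ge(N-1)s/2-N\alpha$. Lemma 4 and (7) give $H_v\ge Q'+(N-1)s-2\alpha N$. □

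## References

[1] M. J. Neely. Energy optimal control for time varying wireless networks. *IEEE Transactions on Information Theory*, vol. 52, no. 7, 2006.

[2] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, vol. 37, no. 12, 1992.

[3] L. Huang and M. J. Neely. Utility optimal scheduling in energy-harvesting networks. *IEEE/ACM Transactions on Networking*, 2013.

[4] M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.

[5] L. B. Le, E. Modiano, and N. B. Shroff. Optimal control of wireless networks with finite buffers. *IEEE/ACM Transactions on Networking*, 2012.

[6] H. Yu and M. J. Neely. A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths. arXiv:1701.04519, 2017.

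[7] W. Aiello, B. Awerbuch, B. Maggs, and S. Rao. Approximate load balancing on dynamic and asynchronous networks. *Proceedings of ACM STOC*, 1993.

[8] L. Bui, R. Srikant, and A. Stolyar. Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing. arXiv:0901.1312, 2009.

[9] A. Stolyar. Large number of queues in tandem: Scaling properties under back-pressure algorithm. *Queueing Systems*, 2011.

[10] S. Lim, K. Jung, and M. Andrews. Stability of the max-weight protocol in adversarial wireless networks. *IEEE/ACM Transactions on Networking*, 2014.

[11] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Fluctuation bounds for the max-weight policy, with applications to state space collapse. arXiv:1810.09180.

[12] Q. Liang and E. Modiano. Network utility maximization in adversarial environments. arXiv:1712.08672.

[13] E. Anshelevich, D. Kempe, and J. Kleinberg. Stability of load balancing algorithms in dynamic adversarial systems. *SIAM Journal on Computing*, 2008.

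[14] R. Anderson, L. Lovász, P. Shor, J. Spencer, É. Tardos, and S. Winograd. Disks, balls, and walls: Analysis of a combinatorial game. *American Mathematical Monthly*, 1989.

[15] P. Galashin, S. Hopkins, T. McConville, and A. Postnikov. Root system chip-firing I: Interval-firing. *Mathematische Zeitschrift*, 2019.

[16] O. Häggström and T. Hirscher. Water transport on finite graphs. arXiv preprint, 2015.
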